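# The optimal trade-off between regularisation bias and recommender regret in bandits and MCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender regret measures how accurately a bandit or tree search estimates a regularised policy. Existing bounds fix the regulariser and leave the dependence on the number of actions unresolved. We determine the best regret attainable when both the regulariser and the algorithm may be chosen, provided that regularisation costs at most $b$ in expected reward. With $K$ actions, $T$ samples and noise level $\sigma$, the optimal $\ell_1$ regret has order $\min\{1,(\sigma/b)\sqrt{K/T}\}$. After a burn-in nearly linear in $K$, the optimal $\ell_p$ regret is $\sigma/(b\sqrt T)$ times $K^{1/p-1/2}$, $\log K$ or $1$, according as $p<2$, $p=2$ or $p>2$. The lower bounds assume neither smoothness nor convexity, and one mixture of Tsallis entropies attains all of them. We also find the optimal rates for non-adaptive sampling, which are worse in every $\ell_p$ norm. In trees, using the same regulariser at every node multiplies the optimal regret for the distribution over leaves by at least the order of the depth.

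## 1 Introduction

Regularised reinforcement learning (RL) builds its policy targets from noisy samples, often gathered by Monte Carlo tree search (MCTS) (Xiao et al., 2019; Dam et al., 2021). Vucetic et al. (2026) call the error of such an estimate its **recommender regret**. They show that uniform sampling has a near-optimal dependence on the budget $T$ for every strongly convex regulariser, and that it minimises their upper bounds. They leave the dependence on the number of actions $K$ to future, regulariser-specific algorithms.

We ask how much any such improvement can achieve. The question needs a normalisation, because heavy regularisation makes the target nearly constant, and hence easy to estimate but useless. We therefore fix the **bias** of the target, which is the expected reward it can lose against the best action, and optimise over everything else. Our contributions are the following.

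- We prove lower bounds on the policy regret of **every target and every algorithm** in terms of the bias alone.
- We construct **one regulariser** that attains these bounds in all $\ell_p$ norms, with no logarithmic loss (Table 1).
- We show that **no regulariser lets uniform sampling reach the optimal trade-off**. It needs a factor $\log^2K$ more samples in $\ell_1$, and a factor $K$ more in $\ell_\infty$.
- We show that **repeating one regulariser through a tree** of depth $H$ costs a factor of at least order $H^2$ in samples when recommending the distribution over leaves.

**Table 1.** At bias $b$, the optimal $\ell_p$ regret is $\sigma/(b\sqrt T)$ times the entry shown, up to constants depending only on $p$. Theorems 1–4 give the ranges of $T$.

| Sampling | $p=1$ | $1<p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|---|
| Adaptive, $\Lambda_p$ | $\sqrt K$ | $K^{1/p-1/2}$ | $\log K$ | $1$ |
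| Non-adaptive, $\Lambda_p^{\rm na}$ | $\sqrt K\log K$ | $\sqrt K$ | $\sqrt K$ | $\sqrt K$ |

## 2 Background and related work

### 2.1 Recommender bandit problems

An instance $\phi\in\mathcal{SG}(\sigma^2)$ has $K\ge2$ arms with independent $\sigma$-sub-Gaussian rewards and an arbitrary mean vector $\mu\in\mathbb R^K$. An algorithm, possibly randomised, makes at most $T$ pulls and recommends a point $\hat\pi$ of the probability simplex $\Delta$. As in Pedramfar and Ravanbakhsh (2026), the recommendation may be any function of the history. The algorithm is *non-adaptive* if it chooses its pulls independently of the rewards. Uniform sampling, whether random or round-robin, is non-adaptive.

We write $c,C$ for positive absolute constants and $C_p$ for constants depending only on $p$. Their values may change from line to line.

### 2.2 Regularised targets

A continuous, strongly convex regulariser $\Omega$ on $\Delta$ and an inverse temperature $\omega>0$ define a value and a policy (Geist et al., 2019):
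$$F(\mu)=\max_{\pi\in\Delta}\Big\{\langle\mu,\pi\rangle-\frac1\omega\Omega(\pi)\Big\},\qquad \pi^\star(\mu)=\nabla F(\mu).\tag{1}$$
The gradient is the unique maximiser. Negative Shannon entropy gives the softmax policy. The quadratic Tsallis regulariser $\frac12\|\pi\|_2^2$ gives sparsemax, the Euclidean projection of $\omega\mu$ onto $\Delta$.

### 2.3 Prior work on accuracy and stability

The policy lower bound of Vucetic et al. (2026, Theorem 3) has order $\sigma\sqrt{K/T}/L$ at $\omega=1$, where $L$ bounds the Hessian of $\Omega$. It therefore places no limit on regularisers with large $L$. Even entropy has $L\ge K/4$ in $\ell_1$, since some action always has probability at most $1/K$. For entropy the bound thus has order at most $\sigma/\sqrt{KT}$, as does that of Pedramfar and Ravanbakhsh (2026). Ji et al. (2026) study the dependence on $K$ of cumulative regret for the fixed relative-entropy regulariser.

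The closest work that optimises over targets is Epasto et al. (2020). They use the same notion of bias, but their objective is a Lipschitz constant and they have no sampling model. They show that every target of bias $b$ has $\ell_\infty\to\ell_1$ Lipschitz constant at least $\log_2K/(4b)$. Any analysis that passes through this constant loses a factor $\log K$. We show that an adaptive algorithm need not lose it.

In replicable RL, Hopkins et al. (2025) obtain an $\varepsilon$-optimal distribution over arms that varies by $\rho$ in total variation between runs, using about $K\log^3K/(\varepsilon\rho)^2$ uniform samples. Ahn et al. (2022) prove a dimension-free trade-off between accuracy and run-to-run deviation for first-order optimisation. We know of no earlier bound giving the optimal dependence on $K$ over all targets under bandit sampling.

## 3 Recommender regret at a fixed regularisation bias

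### 3.1 Notions of bias and minimax regret

**Targets.** A target is any Borel map $\pi^\star:\mathbb R^K\to\Delta$. It may depend on $T$ and $\sigma$, and it need not be continuous or arise from a regulariser.

**Bias.** We define
$$\operatorname{bias}(\pi^\star)=\sup_{\mu\in\mathbb R^K}\Big\{\max_a\mu_a-\langle\mu,\pi^\star(\mu)\rangle\Big\}.$$
Comparing the maximiser in (1) with the best vertex shows that a regularised target has bias at most $(\max\Omega-\min\Omega)/\omega$.

**Regret.** For $p\in[1,\infty]$, the minimax policy recommender regret is
$$R_p(\pi^\star)=\inf_{\text{algorithms}}\ \sup_{\phi\in\mathcal{SG}(\sigma^2)}\mathbb E_\phi\|\hat\pi-\pi^\star(\mu)\|_p .$$
We write $R^{\rm na}_p(\pi^\star)$ when the infimum is over non-adaptive algorithms.

### 3.2 Lower bounds on the minimax regret

**Theorem 1 (Lower bound in total variation).** *For all $K\ge2$, $T\ge1$ and $b>0$, every target of bias at most $b$ satisfies*
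$$R_1(\pi^\star)\ \ge\ \frac1{6000}\min\Big\{1,\ \frac\sigma b\sqrt{\frac KT}\Big\}.$$

The proof is in Appendix A.1. Since nothing is assumed about where the target is sensitive, we obtain the hard instances from Brouwer's fixed-point theorem. It shows that the recommendation must approximate every policy in a $(K-1)$-dimensional cube, on instances whose means are $O(b)$ on average. Locating a policy in that cube to accuracy $\rho$ takes about $K\log(1/\rho)$ nats. However the pulls are allocated, these instances can convey only about $K\log(1+b\sqrt{T/K}/\sigma)$ nats.

Comparing information with metric entropy is classical (Yang and Barron, 1999). Topological arguments were used for list replicability by Chase et al. (2023) and Dixon et al. (2023).

**Theorem 2 (Lower bounds for all norms and for non-adaptive sampling).** *Let $\pi^\star$ have bias at most $b$, and let $p\in[1,\infty]$.*

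1. *If $T\ge\sigma^2K/b^2$, then $R_p(\pi^\star)\ge c\,\sigma\Lambda_p/(b\sqrt T)$.*
2. *For every $T\ge1$, $R_p^{\rm na}(\pi^\star)\ge c\min\{1,\ \sigma\Lambda^{\rm na}_p/(b\sqrt T)\}$.*

For $p<2$, the first part follows from Theorem 1. The other cases use Gaussian integration by parts, which forces the Jacobian of the mean recommendation to have trace at least of order $\log K/b$ somewhere. This step is in the spirit of fingerprinting bounds for private selection (Steinke and Ullman, 2017). Details are in Appendix A.2.

Both proofs use only Gaussian instances, and they have two immediate consequences. First, if $\Omega$ is $\beta$-strongly convex in $\ell_p$, its Bregman regret is at least $\frac\beta2R_p^2$, by Jensen's inequality.

Second, the bounds apply to algorithms that have no declared target. Suppose an algorithm has expected simple regret at most $b$ on every Gaussian instance, and take $\pi^\star(\mu)=\mathbb E_\mu\hat\pi$. By Jensen's inequality again, two independent runs differ on some instance by at least $c\min\{1,(\sigma/b)\sqrt{K/T}\}$ in expected $\ell_1$ distance.

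### 3.3 Algorithms for the minimax regret

Our regulariser averages Tsallis entropies with indices on both sides of one, each rescaled to have range one. For $|\kappa|\le1/8$, let
$$\psi_\kappa(x)=\frac{x^{1+\kappa}-x}{\kappa(1+\kappa)},\qquad D_\kappa=\frac{1-K^{-\kappa}}{\kappa(1+\kappa)},$$
with the limiting values $\psi_0(x)=x\log x$ and $D_0=\log K$. On $\Delta$, the function $\sum_a\psi_\kappa(\pi_a)$ has range $[-D_\kappa,0]$. Put $\mathcal I=\{\pm2^{-j}:j\ge3\}$ and
$$\Omega_\circ(\pi)=\sum_a\psi(\pi_a),\qquad \psi=\frac{\psi_0}{2D_0}+\sum_{\kappa\in\mathcal I}|\kappa|\,\frac{\psi_\kappa}{D_\kappa}.\tag{2}$$
The weights $1/2$ and $|\kappa|$ sum to one, so $\Omega_\circ$ takes values in $[-1,0]$. Its Shannon component makes it strongly convex. Let $\pi^\star_\circ$ be its target at $\omega=1/b$. This target has bias at most $b$.

**Theorem 3 (An index algorithm is optimal in total variation).** *For all $T\ge2K$,*
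$$R_1(\pi_\circ^\star)\le C\min\Big\{1,\ \frac\sigma b\sqrt{\frac KT}\Big\}.$$

The algorithm hands out probability mass in small increments. Each increment goes to the arm with the largest empirical mean plus a bonus that decreases with the arm's current mass. Arms are sampled roughly in proportion to their masses, and the final masses are the recommendation. The proof is in Appendix C.

The design draws on the link between visit counts and regularised policies (Grill et al., 2020), and on the use of polynomial potentials to remove a logarithm from adversarial regret (Audibert and Bubeck, 2009). For $b\le\sigma$ and $\rho\le c$, Theorems 1 and 3 show that $\Theta(\sigma^2K/(b\rho)^2)$ samples are necessary and sufficient for bias $b$ and $\ell_1$ regret $\rho$.

**Theorem 4 (One regulariser is optimal in every norm).** *If $T\ge C(1+\sigma^2/b^2)K\log^5K$, then for every $p\in[1,\infty]$,*
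$$R_p(\pi^\star_\circ)\le C_p\frac{\sigma\Lambda_p}{b\sqrt T},\qquad R^{\rm na}_p(\pi^\star_\circ)\le C_p\frac{\sigma\Lambda^{\rm na}_p}{b\sqrt T}.$$
*The two algorithms do not depend on $p$, and the second samples uniformly.*

The difficulty is that second-order errors on many unlikely arms can accumulate in the probability of one likely arm. We remove them by evaluating a Taylor expansion of the target on independent batches, a device from smooth functional estimation (Koltchinskii and Li, 2023). The proof is in Appendix D.

For comparison, the same tools give the rates of the two standard regularisers (proof in Appendix E.1).

**Corollary 5 (Softmax and sparsemax are suboptimal).** *Let $T\ge K$, and let $b$ be the bias of the target in question. Up to absolute constants,*
$$R_1(\mathrm{softmax})\asymp\min\Big\{1,\frac{\sigma\log K}b\sqrt{\frac KT}\Big\},\qquad R_1(\mathrm{sparsemax})\asymp\min\Big\{1,\frac{\sigma K}b\sqrt{\frac KT}\Big\}.$$

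**Limitations of the analysis.** Apart from the adaptive $\ell_1$ case, the bounds are matched only after the burn-in of Theorem 4. For $b\le\sigma$, this leaves a polylogarithmic window of budgets open. The constants $C_p$ deteriorate near the transitions in Table 1. The lower bounds cover the plug-in recommendation $\pi^\star(\hat\mu)$ of Vucetic et al. (2026), but the algorithms of Theorems 3 and 4 are not plug-in rules. We do not determine the optimal trade-off for the Bregman regret.

## 4 Monte Carlo planning at a fixed bias

Consider a complete $K$-ary tree of depth $H$, with deterministic transitions, no discounting and rewards only at the leaves. Each simulation returns one $\sigma$-sub-Gaussian reward from a leaf of the algorithm's choice. When policies are used to generate whole sequences, the natural object to recommend is the **distribution over leaves**. This is a more demanding goal than the root recommendation analysed by Vucetic et al. (2026).

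Every leaf distribution comes from a policy, so this is a bandit problem with $K^H$ arms. By Theorems 1 and 3, for $T\ge2K^H$ the optimal $\ell_1$ regret at bias $b$ has order
$$\min\Big\{1,\ \frac\sigma b\sqrt{\frac{K^H}T}\Big\}.$$
By Theorem 2, non-adaptive sampling multiplies the second term by at least $cH\log K$. Regularised MCTS usually applies the same backup $F$ at every node. That choice has a cost which adaptive sampling cannot remove.

**Theorem 6 (A repeated regulariser loses a factor of the depth).** *Suppose every node computes its value and policy from its children's values by (1), with the same $\Omega$ and $\omega$. If the resulting leaf distribution $\pi^\star$ has bias at most $b$, then*
$$R_1(\pi^\star)\ge c\min\Big\{1,\ \frac{\sigma H}b\sqrt{\frac{K^H}T}\Big\}.$$
*For $T\ge K^H$, Shannon entropy with uniform sampling attains this bound within a factor $C\log K$.*

The reason is that bias can accumulate over all $H$ levels, while the last level alone holds a constant fraction of the unknown parameters. The proof is in Appendix E.2.

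## 5 Conclusion

The bias of a target is enough to limit how well it can be recommended. We have determined this limit in every $\ell_p$ norm, with and without adaptive sampling, and attained it with a single regulariser. Regulariser-specific algorithms can therefore improve on uniform sampling by the factors in Table 1, and by no more in the optimised trade-off. The corresponding question for the Bregman regret remains open.

## A Proof of the lower bounds

All lower bounds use Gaussian rewards of variance $\sigma^2$. Fix an algorithm. Let $\mathbb P_\mu$ be the law of its run, and let $n_a(\mu)$ be its expected number of pulls of arm $a$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})=\sum_an_a(\mu)\frac{(\mu_a-\mu_a')^2}{2\sigma^2}\le\frac{T\|\mu-\mu'\|_\infty^2}{2\sigma^2}.\tag{3}$$

**Lemma 7 (Volume bound).** *Let $(P_z)_{z\in\mathbb R^d}$ be a measurable family of laws of a random vector $Y\in\mathbb R^d$ such that*
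$$\mathrm{KL}(P_z\|P_{z'})\le d\,\|z-z'\|_\infty^2/\tau^2 .$$
*Let $\varepsilon>0$. Suppose that for every $y$ in a cube of side $\ell$ there is a $z$ with $\|z\|_1\le sd$ and $\mathbb E_z\|Y-y\|_1\le\varepsilon$. Then*
$$\varepsilon\ge\frac{d\ell}{2e^3}\cdot\frac\tau{s+\tau}.$$

*Proof.* Put $S=s+\tau$ and $\theta=d/\varepsilon$. Let $\gamma$ be the probability measure on $\mathbb R^d$ with density $(2S)^{-d}e^{-\|z'\|_1/S}$.

Fix $y$ in the cube and a corresponding $z$. On the box $\|z'-z\|_\infty\le\tau$ we have $\|z'\|_1\le Sd$, so this box has $\gamma$-measure at least $(\tau/(eS))^d$. For $z'$ in the box, the Donsker–Varadhan inequality gives
$$\log\mathbb E_{z'}e^{-\theta\|Y-y\|_1}\ge-\theta\,\mathbb E_z\|Y-y\|_1-\mathrm{KL}(P_z\|P_{z'})\ge-2d.$$
Hence, for every $y$ in the cube,
$$\int\mathbb E_{z'}e^{-\theta\|Y-y\|_1}\,\gamma(dz')\ge\Big(\frac\tau{e^3S}\Big)^d.$$
Integrate over $y$. Since $\int_{\mathbb R^d}e^{-\theta\|Y-y\|_1}dy=(2/\theta)^d$, we obtain $2/\theta\ge\ell\tau/(e^3S)$. ∎

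We also need an elementary inequality. Let $\mathcal C_d=[\frac1{4d},\frac1{2d}]^d$. For $y\in\mathcal C_d$, $z\in\mathbb R^d$ and $M=\max\{0,z_1,\dots,z_d\}$,
$$M-\langle y,z\rangle=\Big(1-\sum_ay_a\Big)M+\sum_ay_a(M-z_a)\ge\frac M2+\frac1{4d}\sum_a(M-z_a)\ge\frac{\|z\|_1}{4d}.\tag{4}$$
The last step uses $|z_a|\le M+(M-z_a)$.

### A.1 Total variation regret (Theorem 1)

Suppose the algorithm has $\ell_1$ regret at most $\rho>0$ on every Gaussian instance. Let $d=K-1$, and consider the means $\mu=(z,0)$ with $z\in\mathbb R^d$. Let $Y$ consist of the first $d$ coordinates of $\hat\pi$, and put $g(z)=\mathbb E_zY$. By (3) and Pinsker's inequality, $g$ is continuous. Moreover, $g(z)$ is within $\rho$ in $\ell_1$ of the first $d$ coordinates of $\pi^\star(z,0)$.

Set $B=b/\rho$ and fix $y\in\mathcal C_d$. By Brouwer's theorem, the map
$$z\mapsto\operatorname{Proj}_{[-B,B]^d}\big(z+y-g(z)\big)$$
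has a fixed point $z\in[-B,B]^d$. At this point, $\langle y-g(z),z'-z\rangle\le0$ for all $z'\in[-B,B]^d$. Maximising over $z'$ gives
$$B\|y-g(z)\|_1\le\langle y-g(z),z\rangle.$$
With $M$ as in (4), the bias and regret assumptions give
$$\langle g(z),z\rangle\ge\langle\pi^\star(\mu),\mu\rangle-B\rho\ge M-2b.$$
Combining the last two displays with (4), we obtain
$$B\|y-g(z)\|_1+\frac{\|z\|_1}{4d}\le2b.$$
Thus $\|z\|_1\le8bd$ and $\|y-g(z)\|_1\le2\rho$. Since $\mathbb E_z\|Y-g(z)\|_1\le2\rho$, we have $\mathbb E_z\|Y-y\|_1\le4\rho$.

By (3) and data processing, Lemma 7 applies with $\tau=\sigma\sqrt{2d/T}$, $s=8b$, $\ell=1/(4d)$ and $\varepsilon=4\rho$. It yields
$$\rho\ge\frac1{32e^3}\cdot\frac\tau{8b+\tau}\ge\frac1{288e^3}\min\{1,\tau/b\}.$$
Finally, $2d\ge K$ and $288e^3<6000$. ∎

### A.2 Other norms and non-adaptive sampling (Theorem 2)

Write $\varepsilon_a(\mu)=\mathbb E_\mu|\hat\pi_a-\pi_a^\star(\mu)|$.

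**Lemma 8 (Trace bound).** *Let $\pi^\star$ have bias at most $b$, and let $S$ be a set of $k$ arms with $1\le k<K$. Then*
$$\sup_\mu\sum_{a\in S}\varepsilon_a(\mu)>\frac1{16}\qquad\text{or}\qquad\sup_\mu\sum_{a\in S}\varepsilon_a(\mu)\sqrt{n_a(\mu)}\ge\frac{c\,\sigma\log(k+1)}b.$$

*Proof.* Assume that the first alternative fails. Run the algorithm five times independently, and let $\tilde\pi_a$ be the median of the five values of $\hat\pi_a$. If the median errs by more than $t$, then at least three runs do. By Markov's inequality, this has probability at most $10(\varepsilon_a/t)^3$. Therefore
$$\mathbb E_\mu(\tilde\pi_a-\pi_a^\star)^2\le\int_0^\infty2t\min\{1,10(\varepsilon_a/t)^3\}\,dt\le16\varepsilon_a^2.$$

Let $g_a(\mu)=\mathbb E_\mu\tilde\pi_a$, so that $|g_a-\pi_a^\star|\le4\varepsilon_a$. As a Gaussian average of a bounded function, $g_a$ is smooth with bounded derivatives. The score for $\mu_a$ is $W_a=\sigma^{-2}\sum(\text{reward}-\mu_a)$, summed over the pulls of $a$ in all five runs. It is a sum of martingale differences, with mean zero and variance $5n_a/\sigma^2$. By Cauchy–Schwarz,
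$$|\partial_ag_a|=\big|\mathbb E_\mu[(\tilde\pi_a-\pi_a^\star)W_a]\big|\le9\varepsilon_a\sqrt{n_a}/\sigma.\tag{5}$$

Let $(G_a)_{a\in S}$ be independent standard Gaussians, and put $m_k=\mathbb E\max\{0,\max_{a\in S}G_a\}$. We have $\mathbb E\max_a|G_a|\le2m_k$ by symmetry, and the standard estimate $m_k^2\ge c\log(k+1)$. Draw $\mu_a=sG_a$ on $S$ with $s=4b/m_k$, and set $\mu_a=0$ elsewhere. Since $S$ omits an arm, $\mathbb E\max_a\mu_a=sm_k$. Gaussian integration by parts gives
$$s^2\,\mathbb E\sum_{a\in S}\partial_ag_a(\mu)=\mathbb E\sum_{a\in S}\mu_ag_a(\mu)\ge\mathbb E\langle\mu,\pi^\star(\mu)\rangle-\tfrac14\mathbb E\|\mu\|_\infty\ge sm_k-b-\tfrac12sm_k=b.$$
By (5), the second supremum is at least $\sigma b/(9s^2)=\sigma m_k^2/(144b)$. ∎

*Proof of Theorem 2.* Let $\rho$ bound the $\ell_p$ regret on Gaussian instances. Jensen's inequality gives $\|\varepsilon(\mu)\|_p\le\rho$ for every $\mu$.

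For part 1, recall that $\sigma/(b\sqrt T)\le K^{-1/2}$.

- If $p<2$, apply Theorem 1 and $\|\cdot\|_p\ge K^{1/p-1}\|\cdot\|_1$.
- If $p>2$, apply Lemma 8 to one arm and use $n_a\le T$.
- If $p=2$, take $k=\lfloor\sqrt K\rfloor$ and use Cauchy–Schwarz. The first alternative gives $\rho\ge K^{-1/4}/16\ge c\log K/\sqrt K$, which suffices. The second gives $\rho\sqrt T\ge c\sigma\log K/b$.

For part 2, the counts $n_a$ do not depend on $\mu$, and the $\lceil K/2\rceil$ least sampled arms have $n_a\le2T/K$. Apply Lemma 8 to all of these arms if $p=1$, and to one of them if $p>1$. ∎

## B Supporting theoretical results

Since $\psi'(0+)=-\infty$, the policy $\pi=\pi_\circ^\star(\mu)$ has full support. It is characterised by
$$b\psi'(\pi_a)=\mu_a-\lambda\quad\text{for all }a,\qquad\sum_a\pi_a=1,\tag{6}$$
for some $\lambda\in\mathbb R$. For $x>0$, define
$$w(x)=b\,x\,\psi''(x)=\frac b{2\log K}+b\sum_{\kappa\in\mathcal I}\frac{|\kappa|}{D_\kappa}x^\kappa.$$
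The series converges because $D_\kappa$ is continuous and positive on $[-1/8,1/8]$. For positive $\kappa\in\mathcal I$ we have $D_\kappa\le1/\kappa$ and $D_{-\kappa}\le2K^\kappa/\kappa$. Hence
$$w(x)\ge\frac b{2\log K},\qquad w(x)\ge b\kappa^2x^\kappa,\qquad w(x)\ge\frac{b\kappa^2}2(Kx)^{-\kappa}.\tag{7}$$

**Lemma 9 (Taylor coefficients of the target).** *Fix $\mu^0\in\mathbb R^K$, and set*
$$\pi=\pi_\circ^\star(\mu^0),\qquad h_a=\frac{\pi_a}{w(\pi_a)},\qquad\bar h_a=\frac{h_a}{\|h\|_1},\qquad M_{aj}=3h_j\big(\mathbb 1\{a=j\}+\bar h_a\big).$$
*Let $r=b/(120\log K)$. There are symmetric $k$-linear maps $A_k$ such that*
$$\pi_\circ^\star(\mu^0+z)=\pi+\sum_{k\ge1}A_k[z,\dots,z]\qquad\text{whenever }\|z\|_\infty<r.$$
*For every basis vector $\mathbf e_a$, every coordinate $j$ and all vectors $z^2,\dots,z^k$, they satisfy*
$$\big|A_k[\mathbf e_a,z^2,\dots,z^k]_j\big|\le M_{aj}\prod_{i=2}^k\frac{e\|z^i\|_\infty}r.\tag{8}$$

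*Proof.* We extend the target holomorphically by two contraction arguments. In each, the fixed point is a uniform limit of iterates started at zero. It is therefore holomorphic in the parameter, and real when the parameter is real.

**One coordinate.** The function $G(u)=b\psi'(e^u)$ extends to an entire function. Its derivative is a positive combination of exponentials $e^{\kappa u}$ with $|\kappa|\le1/8$. Put $u_a=\log\pi_a$ and $w_a=w(\pi_a)=G'(u_a)$. For complex $|v|\le1/10$,
$$|G'(u_a+v)/w_a-1|\le e^{1/80}-1<1/50.$$
Let $|\zeta|<3r$. Then $|\zeta|<w_a/20$ by (7), so
$$v\mapsto v-\big(G(u_a+v)-G(u_a)-\zeta\big)/w_a$$
maps the disc $|v|\le1/10$ into itself and is a contraction there. Let $v_a(\zeta)$ be its fixed point, and put $f_a(\zeta)=\pi_ae^{v_a(\zeta)}$. Then $f_a(0)=\pi_a$ and $f_a'=\pi_ae^{v_a}/G'(u_a+v_a)$. It follows that
$$|f_a'(\zeta)/h_a-1|\le1/4\qquad\text{for }|\zeta|<3r.\tag{9}$$

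**Normalisation.** For complex $z$ with $\|z\|_\infty<r$, consider the map
$$\delta\mapsto\delta+\frac{\sum_af_a(z_a-\delta)-1}{\|h\|_1}$$
on the disc $|\delta|\le2r$. By (9), it is $1/4$-Lipschitz and has modulus at most $5r/4$ at zero. It therefore maps the disc into itself and has a fixed point $\delta(z)$.

Put $\Pi_j(z)=f_j(z_j-\delta(z))$. For real $z$, this vector solves (6) at $\mu^0+z$, so it equals $\pi_\circ^\star(\mu^0+z)$. Differentiating $\sum_j\Pi_j=1$ gives $\partial_a\delta=f_a'/\sum_lf_l'$. By (9),
$$|\partial_a\Pi_j|=|f_j'|\,\Big|\mathbb 1\{a=j\}-\frac{f_a'}{\sum_lf_l'}\Big|\le M_{aj}.$$

**Coefficients.** Take $A_k=D^k\Pi(0)/k!$. The series converges because $\Pi$ is holomorphic on the polydisc. The last display proves (8) for $k=1$. For $k\ge2$ and nonzero $z^i$, apply Cauchy's estimate to
$$(\theta_2,\dots,\theta_k)\mapsto\partial_a\Pi_j\Big(\sum_i\theta_iz^i\Big),\qquad|\theta_i|<\frac r{(k-1)\|z^i\|_\infty}.$$
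Its mixed first derivative at zero is $k!\,A_k[\mathbf e_a,z^2,\dots,z^k]_j$. The bound follows from $(k-1)^{k-1}/k!\le e^{k-1}$. ∎

## C Proof of Theorem 3

Let $n=\lfloor T/(2K)\rfloor$, so that $n\ge T/(4K)$. We may assume $\sigma/\sqrt n\le b$, since the regret never exceeds $2$. Choose $\eta\le\sigma/(b\sqrt n)$ with $1/\eta$ a positive integer.

**Algorithm.** Let $\hat\mu_{a,i}$ be the mean of the first $i$ rewards of arm $a$. For $t>0$, define the index
$$I_a(t)=\hat\mu_{a,n\lceil t\rceil}-b\psi'(t/K).$$
Start with $t_a=0$ for all $a$. Repeat the following step $K/\eta$ times: add $\eta$ to $t_a$ for an arm that maximises $I_a(t_a+\eta)$, drawing rewards as the indices require. Recommend $\hat\pi=t/K$.

Arm $a$ is pulled at most $n\lceil t_a+\eta\rceil\le n(t_a+1)$ times. The total is at most $2Kn\le T$.

**Reduction to single arms.** Regard each arm as having an infinite reward sequence drawn in advance. Let $x=K\pi_\circ^\star(\mu)$, let $\lambda$ be as in (6), and set
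$$u_a=\min\{u\in\{0,\eta,2\eta,\dots\}:I_a(u+\eta)\le\lambda\}.$$
We show below that $u_a$ is almost surely finite.

The final vector $t$ cannot have both $t_a>u_a$ and $t_{a'}<u_{a'}$. Otherwise, at the step when $t_a$ was raised from $u_a$, arm $a$ had index at most $\lambda$ while arm $a'$ had index above $\lambda$. So all coordinates of $t-u$ have the same sign. Since $\sum_at_a=\sum_ax_a=K$,
$$\|t-x\|_1\le\Big|\sum_a(t_a-u_a)\Big|+\|u-x\|_1\le2\|u-x\|_1.\tag{10}$$

**One arm.** Integrating the third bound in (7) with $\kappa=1/8$ gives
$$b\psi'(s'/K)-b\psi'(s/K)\ge\frac b{16}\big(s^{-1/8}-s'^{-1/8}\big)\qquad\text{for }0<s<s'.\tag{11}$$
Define
$$X_a=\frac{16}b\sup_{j\ge1}j^{1/8}|\hat\mu_{a,nj}-\mu_a|.$$
Bounding the supremum by a sum and using sub-Gaussian moments, we get
$$\mathbb EX_a^8\le C\Big(\frac\sigma{b\sqrt n}\Big)^8\sum_{j\ge1}j^{-3}.\tag{12}$$
By (6),
$$I_a(s)-\lambda=(\hat\mu_{a,n\lceil s\rceil}-\mu_a)+b\psi'(x_a/K)-b\psi'(s/K),$$
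and the first term has modulus at most $\frac b{16}X_as^{-1/8}$. Together with (11), this has two consequences.

- If $s>x_a$ and $I_a(s)>\lambda$, then $(1+X_a)s^{-1/8}>x_a^{-1/8}$. Hence $s<x_a(1+X_a)^8$.
- If $s<x_a$ and $I_a(s)\le\lambda$, then $(1-X_a)s^{-1/8}\le x_a^{-1/8}$. Hence $s\ge x_a(1-8X_a)$.

The first shows that $u_a$ is finite. Apply it at $s=u_a$ when $u_a>x_a$, and apply the second at $s=u_a+\eta$ when $u_a+\eta<x_a$. In all cases,
$$|u_a-x_a|\le x_a\big((1+X_a)^8-1\big)+\eta.$$
By (12) and $\sigma/\sqrt n\le b$, we have $\mathbb E(1+X_a)^8-1\le C\sigma/(b\sqrt n)$. Summing over $a$ and using (10),
$$\mathbb E\|\hat\pi-\pi_\circ^\star(\mu)\|_1\le\frac{C\sigma}{b\sqrt n}+2\eta\le\frac{C\sigma}b\sqrt{\frac KT}.\qquad∎$$

## D Proof of Theorem 4

**Algorithm.** Let $m=\lceil\log_2K\rceil$.

1. Pull each arm $\lfloor T/(2K)\rfloor$ times, and call the empirical means $\mu^0$. Define $\pi,h,\bar h,M_{aj}$ and $A_k$ from $\mu^0$ as in Lemma 9.
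2. In the adaptive version, set $q_a=(\pi_a+\bar h_a+1/K)/3$. In the non-adaptive version, set $q_a=1/K$.
3. For $i=1,\dots,m$, draw a fresh batch of $n_{a,i}=\lfloor Tq_a/(4i^2)\rfloor$ rewards from each arm $a$. Let $Z^i$ be the vector of batch means minus $\mu^0$.
4. Recommend the Euclidean projection onto $\Delta$ of
$$\tilde\pi=\pi+\sum_{k=1}^mA_k[Z^1,\dots,Z^k].$$

The algorithm uses at most $T$ pulls, since $\sum_ii^{-2}<2$. The assumption on $T$ ensures $T\ge12Km^2$, so
$$n_{a,i}\ge\frac{Tq_a}{8i^2}\ge\frac T{24Km^2}.\tag{13}$$

The projection is continuous and piecewise affine. Each linear part restricts a vector to a set of coordinates and subtracts its mean on that set. The projection is therefore $2$-Lipschitz in every $\ell_p$ norm, and it suffices to analyse $\tilde\pi$. We may also assume $p<\infty$, since $\|\cdot\|_\infty\le\|\cdot\|_4$.

**The pilot estimate.** Let $\xi=\mu-\mu^0$ and $\mathcal E=\{\|\xi\|_\infty\le r/(4e)\}$. Put $x=b\sqrt{T/K}/(\sigma\log K)$. The assumption on $T$ makes $x^2$ at least a large constant times $\log^3K$. A union bound then gives
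$$\mathbb P(\mathcal E^c)\le2Ke^{-cx^2}\le\frac C{K^2x}\le\frac{C\sigma}{b\sqrt T}.$$
The projected recommendation errs by at most $2$, so $\mathcal E^c$ contributes no more than the claimed bound.

Now condition on the pilot sample, and assume $\mathcal E$. The vectors $Z^i$ are independent with mean $\xi$. By (13) and the assumption on $T$,
$$\mathbb E\|Z^i-\xi\|_\infty\le\sigma\sqrt{48Km^2\log(2K)/T}\le\frac r{4e}.$$
Consequently,
$$e\|\xi\|_\infty/r\le\tfrac12,\qquad\mathbb E\big[e\|Z^i\|_\infty/r\big]\le\tfrac12.\tag{14}$$

**Fluctuations.** Define $s_j^2=\sum_aM_{aj}^2/q_a$. By multilinearity,
$$A_k[Z^1,\dots,Z^k]-A_k[\xi,\dots,\xi]=\sum_{i=1}^kY^{k,i},\qquad Y^{k,i}=A_k[\xi,\dots,\xi,Z^i-\xi,Z^{i+1},\dots,Z^k].$$
Condition further on all batches except batch $i$. Then $Y^{k,i}_j$ is a linear combination of the independent centred variables $Z_a^i-\xi_a$. By (8) and (13), it is sub-Gaussian with variance proxy at most $8i^2\sigma^2s_j^2P^2/T$, where
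$$P=\Big(\frac{e\|\xi\|_\infty}r\Big)^{i-1}\prod_{l=i+1}^k\frac{e\|Z^l\|_\infty}r.$$
Bounding the $p$-th moment of each coordinate and applying Jensen's inequality, the conditional mean of $\|Y^{k,i}\|_p$ is at most $C_p\,i\sigma\|s\|_pP/\sqrt T$. Independence and (14) give $\mathbb EP\le2^{1-k}$. Since $\sum_kk^22^{1-k}<\infty$,
$$\sum_{k=1}^m\sum_{i=1}^k\mathbb E\|Y^{k,i}\|_p\le C_p\frac{\sigma\|s\|_p}{\sqrt T}.\tag{15}$$

**Truncation.** Cauchy–Schwarz gives $\sum_aM_{aj}\le s_j$. By (8) and (14),
$$\sum_{k>m}\|A_k[\xi,\dots,\xi]\|_p\le2^{1-m}\|s\|_p\|\xi\|_\infty\le\frac{2\|s\|_p\|\xi\|_\infty}K.\tag{16}$$
Averaging over the pilot sample,
$$\frac{\mathbb E\|\xi\|_\infty}K\le\frac\sigma K\sqrt{\frac{8K\log(2K)}T}\le\frac{C\sigma}{\sqrt T}.$$
In view of (15) and (16), it remains to bound $\|s\|_p$ uniformly in $\mu^0$.

**The norm of $s$.** In both versions,
$$s_j^2\le18h_j^2\Big(\frac1{q_j}+\sum_a\frac{\bar h_a^2}{q_a}\Big).$$
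In the adaptive version, this is at most $18h_j^2(3/\pi_j+3)$, so $s_j\le11\sqrt{\pi_j}/w(\pi_j)$. We use one bound from (7) in each case.

- If $p=2$, the first bound gives $\|s\|_2\le22\log K/b$.
- If $p>2$, choose a positive $\kappa\in\mathcal I$ with $\kappa\le1/2-1/p$. The second bound gives $s_j\le C_p\pi_j^{1/p}/b$, so $\|s\|_p\le C_p/b$.
- If $p<2$, choose a positive $\kappa\in\mathcal I$ with $\kappa\le1/p-1/2$. The third bound gives $s_j\le C_pK^\kappa\pi_j^{1/2+\kappa}/b$. Since $p(1/2+\kappa)\le1$, concavity yields $\|s\|_p\le C_pK^{1/p-1/2}/b$.

In the non-adaptive version, $s_j\le6\sqrt K\,\pi_j/w(\pi_j)$. For $p=1$, the first bound in (7) gives $\|s\|_1\le12\sqrt K\log K/b$. For $p>1$, the second bound with $\kappa\le1-1/p$ gives $\|s\|_p\le C_p\sqrt K/b$. ∎

## E Deferred proofs

### E.1 Proof of Corollary 5

**Bias.** The softmax bias is at most $\log K/\omega$. If one arm leads all others by $\log K/\omega$, the others receive mass $(K-1)/(2K-1)\ge1/3$. Hence $b\asymp\log K/\omega$.

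The sparsemax bias is at most $1/(2\omega)$. Two arms with gap $1/(2\omega)$, with the rest far below, receive masses $3/4$ and $1/4$. Hence $b\asymp1/\omega$.

**Lower bounds.** We apply Lemma 7 to the first $d$ coordinates of $\hat\pi$, with $\tau=\sigma\sqrt{2d/T}$.

For softmax, take $d=K-1$ and $\mu=(z-\omega^{-1}(\log d)\mathbf 1,\,0)$. Each $y\in\mathcal C_d$ is attained exactly by
$$z_a=\frac1\omega\log\frac{dy_a}{1-\sum_ly_l},$$
and $|z_a|\le2/\omega$. Thus $R_1\ge c\min\{1,\omega\sigma\sqrt{K/T}\}$.

For sparsemax, take $d=\lfloor K/2\rfloor$ and $\mu=(z,-z)$, with a zero appended if $K$ is odd. When $\|z\|_\infty\le1/(K\omega)$, the first $d$ probabilities are $1/K+\omega z_a$. They cover $[0,2/K]^d$, so $R_1\ge c\min\{1,\omega\sigma K^{3/2}/\sqrt T\}$.

**Upper bounds.** Pull each arm $\lfloor T/K\rfloor$ times and recommend $\pi^\star(\hat\mu)$. Put $\xi=\hat\mu-\mu$ and $\pi=\pi^\star(\mu)$.

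Normalising a positive vector at most doubles its $\ell_1$ distance to a probability vector. For softmax, this gives
$$\mathbb E\|\hat\pi-\pi\|_1\le2\sum_a\pi_a\mathbb E|e^{\omega\xi_a}-1|\le C\omega\sigma\sqrt{K/T}\tag{17}$$
whenever $\omega\sigma\sqrt{K/T}\le1$. Otherwise the trivial bound $2$ suffices. For sparsemax, the projection is non-expansive in $\ell_2$, so
$$\mathbb E\|\hat\pi-\pi\|_1\le\sqrt K\,\omega\,\mathbb E\|\xi\|_2\le C\omega\sigma K^{3/2}/\sqrt T.\qquad∎$$

### E.2 Proof of Theorem 6

The backup $F$ is $1$-Lipschitz in $\ell_\infty$ and satisfies $F(x+t\mathbf 1)=F(x)+t$. Every policy in the relative interior of $\Delta$ equals $\nabla F(x)$ for some $x$, because $\Omega$ has a subgradient there.

**Bias at one node.** For $x\in\mathbb R^K$, give the leaf $(a_1,\dots,a_H)$ the mean $\sum_hx_{a_h}$. By backward induction, the node $(a_1,\dots,a_h)$ has value $\sum_{i\le h}x_{a_i}+(H-h)F(x)$. Every node therefore plays $\nabla F(x)$, and the bias assumption gives
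$$\max_ax_a-\langle x,\nabla F(x)\rangle\le b/H.\tag{18}$$

**A family of trees.** Let $J=K^{H-1}$ and $d=J(K-1)\ge K^H/2$. Choose $x^0$ for which $\nabla F(x^0)$ is uniform. Split $z\in\mathbb R^d$ into blocks $z^j\in\mathbb R^{K-1}$, one for each node $j=(a_1,\dots,a_{H-1})$ of the last level. Give the children of $j$ the mean vector
$$(z^j,0)+\Big(\sum_{h<H}x^0_{a_h}-F(z^j,0)\Big)\mathbf 1.$$
Node $j$ then has value $\sum_{h<H}x^0_{a_h}$, whatever $z$ is. All higher nodes play uniformly, so the leaves below $j$ have probabilities $\nabla F(z^j,0)/J$. The leaf means are $2$-Lipschitz in $z$ for the $\ell_\infty$ norm. By (3), the divergence condition of Lemma 7 holds with $\tau=\sigma\sqrt{d/(2T)}$.

**Covering a cube.** Let $Y$ list the recommended probabilities of the first $K-1$ leaves below each $j$. For $y\in\mathcal C_d$, each block satisfies $Jy^j\in\mathcal C_{K-1}$. Choose $z^j$ so that the first $K-1$ coordinates of $\nabla F(z^j,0)$ equal $Jy^j$. By (4) and (18),
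$$\|z^j\|_1\le4(K-1)b/H,\qquad\text{so}\qquad\|z\|_1\le4bd/H.$$
On this instance, the target probabilities of the listed leaves are exactly $y$. Lemma 7, with $s=4b/H$ and $\ell=1/(4d)$, gives
$$R_1(\pi^\star)\ge\frac1{8e^3}\cdot\frac\tau{4b/H+\tau}\ge c\min\Big\{1,\frac{\sigma H}b\sqrt{\frac{K^H}T}\Big\}.$$

**Upper bound.** With Shannon entropy at every node, the action probabilities along a path telescope, and the leaf distribution is the softmax of $\omega\mu$ over all $K^H$ leaves. At $\omega=H\log K/b$, its bias is at most $b$. Applying (17) with $K^H$ arms completes the proof. ∎
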